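# Active Sequential Signal Detection with Memory and Parallel Sampling: Sharp Limits on Simultaneous Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of signals among $K$ independent data streams, under a sampling budget and constraints on both familywise error rates, when the expected time until the $k$th signal declaration or termination should be small for every $k$. Xing and Fellouris showed that these criteria can all be minimized at once, to first order as the error levels vanish, if the streams are iid, one is sampled at a time, and the number of signals is unrestricted. We show that each of these three conditions is needed, and we determine what can be achieved without them. For Markov streams that keep evolving while unobserved, under any cumulative budget and any prior information, we characterize the achievable vectors of decision times. Our main result is that, if the signals can be ranked by strength and there is no prior information, one policy is within a factor $2$ of optimal for every $k$ and every subset of signals. The constant $2$ cannot be improved, even for identical streams sampled one at a time. For iid streams sampled $m$ at a time, the achievable region is an explicit polyhedron and the worst-case factor is exactly $\{1-\frac rm(1-\frac1m)^r\}^{-1}$, where $r=\min\{m,K-m\}$. For iid streams sampled one at a time with bounds on the number of signals, it is $e/(e-1)$. No relation between the two error levels is required.

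## I. Introduction

A monitoring system watches several channels, can afford to read only some of them, and must report those that carry a signal. Each report triggers an action, so the first report matters as well as the last. In applications such as spectrum sensing, consecutive readings of a channel are dependent, and the channel continues to change while the system looks elsewhere.

Most of the optimality theory for such problems concerns a single stopping time. It begins with Chernoff [2] and Kiefer and Sacks [3]. It now covers sampling constraints and prior information on the number of signals [4]–[6], general composite hypotheses [7], [8], and questions with several correct answers [9]. Streams that evolve while unobserved, known as restless arms, are studied in [10], [11], again for one stopping time.

Several times are minimized together in [12], where all streams are observed. Under active sampling, the successive declaration times are studied in good-arm identification [13] and by Xing and Fellouris [1]. The latter prove that one policy is first-order optimal for the $k$th declaration, for all $k$ at once. They assume iid streams, one sample per instant, no prior information, and $|\log\beta|=O(|\log\alpha|)$ for the error levels $\alpha,\beta$. They leave open non-iid data, parallel sampling and prior information, and suggest that in the last two cases simultaneous optimality may fail and a new formulation is needed.

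We answer these questions. Call the smallest factor within which one policy can meet all $K$ optimal values the *price of simultaneity*, so that the price in [1] is $1$. The reason it is $1$ is that an iid stream yields information in proportion to how often it is sampled, so nothing is lost by attending to one stream at a time. With memory, the information rate is only a concave function of the sampling frequency. Concentrating on one stream then speeds up the first declaration and wastes samples that the later ones need.

Our results are the following.

1. *Achievable times.* For iid or Markov streams, any cumulative budget and any prior information, the achievable decision times are, to first order, the completion times of a deterministic scheduling problem (Theorems III.1 and IV.1).
2. *Memory.* If the signals can be ranked by strength and there is no prior information, the price is at most $2$, whatever the memory, the budget and the number of streams. The constant $2$ is sharp (Theorems V.1 and V.2).
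3. *Parallel sampling.* For iid streams sampled $m$ at a time, we find the achievable region, the price of every instance, and the worst price for each $(m,K)$ (Theorems V.3 and V.4). Simultaneous optimality is restored if the criteria are sums of $m$ consecutive declaration times (Corollary V.2).
4. *Prior information.* With iid streams, one sample per instant and bounds on the number of signals, the worst price is $e/(e-1)$ (Theorem V.5).

The iid case with $m=1$ gives the optimality conclusion of [1] without its condition on the error levels.

Several ideas come from elsewhere. Estimating first and then following a design goes back to [3]. Scheduling with concave speeds is treated in [14], and power-law speeds in [15]. For iid streams we use the arguments of McNaughton [16] and Horn [17] and the shortest-job-first rule [18]. For $K\ge 2m-1$, the constant in item 3 is the competitive ratio of online preemptive scheduling [19], from which we adapt the geometric instance. The constant and the exponential profile in item 4 are those of ski rental [20]. Generic doubling arguments for incremental problems give the constants $e$ and $4$ [21]. The constant $2$ requires a different argument, Lemma D.1, which appears to be new.

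Section II formulates the problem. Section III gives the lower bound and Section IV the matching policy. Section V computes the price of simultaneity, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem formulation

### A. The streams

There are $K\ge2$ independent stationary streams $\{X_i(n):n\ge0\}$, $i\in[K]$. Each advances at every instant, whether or not it is observed. Each has one of two known laws, and is accordingly a *noise* or a *signal*. A stream may be of either of two kinds:

- iid under both laws, on an arbitrary space;
- a finite, irreducible and aperiodic Markov chain under both laws, with the same possible transitions.

Let $f_i$ and $g_i$ be the marginal densities under noise and signal. As in [1], we assume
$$I_i:=\mathrm{KL}(g_i\|f_i)\in(0,\infty),\qquad J_i:=\mathrm{KL}(f_i\|g_i)\in(0,\infty).$$
Let $f_i^d(y|x)$ and $g_i^d(y|x)$ be the $d$-step transition densities. For both kinds of stream there is a constant $c$ such that, for all $d$ and all possible transitions,
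$$\Big|\log\frac{g_i^d(y|x)}{f_i^d(y|x)}-\log\frac{g_i(y)}{f_i(y)}\Big|\le c.\tag{1}$$
Also, $g_i^d/g_i\to1$ and $f_i^d/f_i\to1$ uniformly as $d\to\infty$. The divergences between $g_i^d(\cdot|x)$ and $f_i^d(\cdot|x)$, in either direction, are bounded by a constant $\bar I$.

The subset of signals $B$ is known to lie in a family $\mathcal B$, and every stream belongs to some but not all members of $\mathcal B$. *No prior information* means $\mathcal B=2^{[K]}$. We write $\mathrm P_B$ and $\mathrm E_B$ for probability and expectation under $B$.

### B. Policies

At time $n\ge1$ a policy samples a set $S(n)\subseteq[K]$, chosen from the earlier samples and independent randomization. The budget is $m>0$ samples per instant, and unused samples may be saved:
$$|S(1)|+\dots+|S(n)|\le mn\quad\text{for all }n.\tag{2}$$
A policy is *strict* if $|S(n)|\le m$ for all $n$. The policies of [1] are strict with $m=1$.

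A policy also has an adapted, increasing sequence $D(n)$ of sets of declared signals, with $D(0)=\emptyset$, and a stopping time $T_{\rm stop}\ge1$. Without loss of generality it stops once all streams are declared. Let $\Delta(\alpha,\beta)$ consist of the policies such that, for all $B\in\mathcal B$,
$$\mathrm P_B(T_{\rm stop}<\infty)=1,\quad \mathrm P_B(D(T_{\rm stop})\not\subseteq B)\le\alpha,\quad \mathrm P_B(B\not\subseteq D(T_{\rm stop}))\le\beta .$$

### C. The price of simultaneity

The decision time of stream $i$ is $\sigma_i:=\inf\{n:i\in D(n)\}\wedge T_{\rm stop}$. Let $\tau_1\le\dots\le\tau_K$ be the ordered decision times. Then $\tau_k$ is the time until the $k$th declaration or termination, and $\tau_K=T_{\rm stop}$. Set
$$\mathcal J_{B,k}:=\inf_{\Delta(\alpha,\beta)}\mathrm E_B[\tau_k],\qquad \rho_B:=\inf_{\Delta(\alpha,\beta)}\ \max_{k\in[K]}\frac{\mathrm E_B[\tau_k]}{\mathcal J_{B,k}} .$$
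We call $\rho_B$ the *price of simultaneity*.

Write $a:=|\log\alpha|$ and $b:=|\log\beta|$. Put $a_i:=a$ for $i\in B$ and $a_i:=b$ for $i\notin B$. Asymptotic statements refer to $\alpha,\beta\to0$ at arbitrary relative rates, with the model fixed.

## III. Universal lower bounds

Fix $B\in\mathcal B$. We first measure how much a stream reveals when it is sampled with a given frequency.

A *block rule* of length $w$ for stream $i$ is told $X_i(0)$. It then decides sequentially, possibly at random, at which of the instants $1,\dots,w$ to sample. Let $N$ be the number of samples, and $Z$ their conditional log-likelihood ratio (LLR) given $X_i(0)$, of the true law against the false one. For $u\in[0,1]$ define
$$R_{i,w}(u):=\frac1w\sup\{\mathrm E_B[Z]:\ \mathrm E_B[N]\le uw\}.$$

**Lemma III.1.** *As $w\to\infty$, $R_{i,w}$ converges uniformly to a concave, non-decreasing, $\bar I$-Lipschitz function $R_i$, with $R_i(0)=0$ and $R_i(u)>0$ for $u>0$. For an iid stream, $R_i(u)$ equals $I_iu$ if $i\in B$ and $J_iu$ otherwise.*

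*Proof:* See Appendix A. ∎

We call $R_i$ the *information curve* of stream $i$. A *schedule* is a measurable map $u:[0,\infty)\to[0,1]^K$ with
$$\sum_i\int_0^tu_i(s)\,ds\le mt\quad\text{for all }t.\tag{3}$$
Its *evidence* is $z_i(t):=\int_0^tR_i(u_i(s))\,ds$. It *settles* stream $i$ by time $t$ if
$$\sum_{j\in B\triangle C}z_j(t)\ge a_i\quad\text{for every }C\in\mathcal B\text{ with }i\in B\triangle C.\tag{4}$$
Without prior information, (4) reads $z_i(t)\ge a_i$.

We repeatedly use *averaging*. If $u$ is replaced by its mean over each interval of a partition, then at the endpoints the budget spent is unchanged and, by concavity, the evidence does not decrease.

A vector $t\in(0,\infty)^K$ is *feasible* if some schedule settles each signal $i$ by time $t_i$ and, for each noise $i$, settles all streams by time $t_i$. The second requirement reflects that noises are decided at termination. Let $\mathcal T_B$ be the set of feasible vectors.

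**Theorem III.1.** *Fix $\epsilon>0$. If $\alpha$ and $\beta$ are small enough, every policy in $\Delta(\alpha,\beta)$ satisfies*
$$\mathrm P_B\big((1+\epsilon)(\sigma_1,\dots,\sigma_K)\in\mathcal T_B\big)\ge1-\epsilon .$$

*Proof:* See Appendix B. ∎

The lower bounds in [1] treat one $k$ at a time. Theorem III.1 constrains all decision times jointly, and so it can reveal conflicts among them.

## IV. Asymptotic optimality of the proposed policy

Suppose a target $t^B\in\mathcal T_B$ is given for each $B\in\mathcal B$. By averaging, it is met by a schedule $u^B$ that changes value only at the coordinates of $t^B$.

The policy has a small parameter $\eta>0$ and a large block length $w\ge K/(\eta m)$. Put $\theta:=\sqrt\eta$ and $u_0:=(m/K)\wedge1$. For each stream, each of its two laws and each multiple $u$ of $\eta$ in $[0,1]$, fix a block rule that attains $R_{i,w}(u)$ within $\eta$.

*Routine samples.* Every stream is sampled at times $w,2w,\dots$.

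*Phase I.* Only routine samples are taken until $n_0:=w\lceil\sqrt{a\wedge b}\,\rceil$. Let $\hat B$ be the maximum likelihood estimate of $B$ at that time.

*Phase II.* Let $u_i'(t)$ be $(1-2\eta)\{(1-\theta)u_i^{\hat B}(t)+\theta u_0\}$, rounded down to a multiple of $\eta$. In the block $(hw,(h+1)w]$, stream $i$ is sampled by the block rule for frequency $u_i'((1-\theta)hw)$ and for the law that $\hat B$ assigns to it. A non-routine sample at time $n$ is skipped if it would bring the number of such samples above $(1-\eta)mn$. Thus (2) always holds.

*Decisions.* Let $\lambda_i(n)$ be the LLR of signal against noise in stream $i$, and $\Lambda_C:=\sum_{i\in C}\lambda_i$. Stream $i$ is declared a signal as soon as
$$\max_{C\in\mathcal B:\,i\in C}\Lambda_C(n)-\max_{C\in\mathcal B:\,i\notin C}\Lambda_C(n)\ge a+\log|\mathcal B| .$$
It is *cleared* as soon as this difference is at most $-b-\log|\mathcal B|$. The policy stops when every stream has been declared or cleared.

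**Theorem IV.1.** *For every $\epsilon>0$ there are $\eta$ and $w$ such that, for all small enough $\alpha,\beta$ and all choices of targets, the policy belongs to $\Delta(\alpha,\beta)$ and*
$$\mathrm E_B\Big[\max_i\sigma_i/t^B_i\Big]\le1+\epsilon\quad\text{for every }B\in\mathcal B .$$

*Proof:* See Appendix C. ∎

Write $t_{(1)}\le\dots\le t_{(K)}$ for the ordered coordinates of $t$. Let $\mathcal R_B$ be the closed convex hull of the vectors that dominate $(t_{(k)})_k$ for some $t\in\mathcal T_B$. Define
$$L_k:=\inf_{t\in\mathcal T_B}t_{(k)},\qquad \rho_B^*:=\min\{\rho:\ \rho\,(L_1,\dots,L_K)\in\mathcal R_B\}.$$

**Corollary IV.1.** *Up to factors $1+o(1)$, $\mathcal R_B$ is the set of vectors that dominate $(\mathrm E_B[\tau_k])_k$ for some policy in $\Delta(\alpha,\beta)$. Any choice of one point from each $\mathcal R_B$ is attained by a single policy. In particular, $\mathcal J_{B,k}\sim L_k$ and $\rho_B\sim\rho_B^*$, and one policy satisfies $\mathrm E_B[\tau_k]\lesssim\rho_B^*\mathcal J_{B,k}$ for all $B$ and $k$.*

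*Proof:* On the event in Theorem III.1, $(1+\epsilon)(\tau_k)_k$ lies in $\mathcal R_B$. Hence $\mathrm E_B[\tau_k]\ge\frac{1-\epsilon}{1+\epsilon}L_k$. If the expectations are finite, conditioning on that event and using convexity gives $\frac{1+\epsilon}{1-\epsilon}(\mathrm E_B[\tau_k])_k\in\mathcal R_B$.

Conversely, $1+\epsilon$ times any point of $\mathcal R_B$ dominates a finite mixture of ordered feasible vectors. Draw each $t^B$ from its mixture at time $0$. Then apply Theorem IV.1 and the inequality $\tau_k\le t^B_{(k)}\max_i\sigma_i/t^B_i$. ∎

*Remark 1.* Suppose the streams are iid, $m$ is an integer, and $\sum_iu^B_i(t)\le m$ for all $t$. Then the policy can be made strict. Take $w\ge K/\eta$ and spread the routine samples of a block over its last $K$ instants. Give stream $i$ a further $\lfloor wu_i'\rfloor$ instants, by filling $m$ rows of length $w-K$ one after another [16]. Only the numbers of samples matter, so the proof is unchanged. Sections V-B and V-C need only such schedules, so their results also hold for strict policies.

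*Remark 2.* In [1] a stream may be declared only when it is sampled. Waiting for its next routine sample enforces this with a delay of at most $w$.

## V. Quick detection of signals

By Corollary IV.1, it remains to study $\rho_B^*$. In the first two subsections there is no prior information.

### A. Streams with memory

**Theorem V.1.** *Let $\emptyset\ne A_1\subset\dots\subset A_r=[K]$, and let $O_k$ be the least time by which a schedule can settle all streams in $A_k$. Then one schedule settles $A_k$ by time $2O_k$ for every $k$.*

*Proof:* If $O_k=O_{k+1}$ we may discard $A_k$, so assume $0=:O_0<O_1<\dots<O_r$. By averaging and compactness, there are constant frequencies $u_i^{(j)}$, $i\in A_j$, with
$$\sum_{i\in A_j}u_i^{(j)}\le m,\qquad R_i(u_i^{(j)})\ge a_i/O_j .$$

Let $\mathcal U$ be the set of maps $u:(0,2O_r]\to[0,1]^K$ that are constant on each $(2O_{k-1},2O_k]$ and meet all the deadlines, with the budget ignored. This set is compact and convex. Put
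$$e_k(u):=\int_0^{2O_k}\Big(\sum_iu_i(s)-m\Big)ds .$$
The excess spending is linear between deadlines, so it suffices to find $u\in\mathcal U$ with $\max_ke_k(u)\le0$. By the minimax theorem and continuity, it is enough to find, for any positive weights $\omega_k$, some $u\in\mathcal U$ with $\sum_k\omega_ke_k(u)\le0$. This inequality reads
$$\int\pi\sum_iu_i\le m\int\pi,\qquad\text{where }\pi(s):=\sum_k\omega_k1\{s\le2O_k\}.\tag{5}$$

The function $\pi$ is positive and non-increasing on $(0,2O_r]$. Lemma D.1 gives numbers $\mu_j\ge0$ and, for each $k$, disjoint intervals $E_{kk},\dots,E_{kr}\subseteq(0,2O_k]$, such that
$$\sum_j\mu_j\le\int\pi,\qquad\int_{E_{kj}}\pi\le\mu_j,\qquad\sum_{j\ge k}\frac{|E_{kj}|}{O_j}=1 .$$
Let $A_k$ be the first set that contains stream $i$. Sample this stream with frequency $u_i^{(j)}$ on $E_{kj}$, for each $j\ge k$, and not otherwise. Its evidence at time $2O_k$ is at least $a_i$. Moreover,
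$$\int\pi\sum_iu_i\le\sum_j\mu_j\sum_{i\in A_j}u_i^{(j)}\le m\int\pi .$$
Averaging between the deadlines gives an element of $\mathcal U$ that satisfies (5). ∎

Say that the signals in $B$ are *ranked* if, for any $i,j\in B$, either $R_i\ge R_j$ or $R_j\ge R_i$ on all of $[0,1]$. This holds for identically distributed signals with any memory, and for all iid streams. Nothing is required of the noises.

**Corollary V.1.** *There is a policy in $\Delta(\alpha,\beta)$ such that, for every $B$ whose signals are ranked,*
$$\mathrm E_B[\tau_k]\lesssim2\,\mathcal J_{B,k}\quad\text{for all }k\in[K].$$

*Proof:* For $k\le|B|$ let $A_k$ consist of the $k$ strongest signals, and end the chain with $[K]$. Frequencies that settle any $k$ signals also settle the $k$ strongest, when reassigned in order of rank. Hence $L_k=O_k$ for $k\le|B|$. For $k>|B|$, $L_k$ is the least time to settle $[K]$. Theorem V.1 gives $\rho_B^*\le2$, and Corollary IV.1 applies. ∎

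*Remark 3.* Without a ranking, the same theorems apply to any priority list of the streams. For every $k$, the expected time to decide the $k$ highest-priority signals is then within a factor $2+o(1)$ of its minimum.

**Theorem V.2.** *Let $m=1$. For every $K$ there are $K$ identically distributed finite Markov streams such that, for $B=[K]$,*
$$\rho_B\gtrsim\frac{\sum_{k=1}^K(k+1)^{-1}}{\sum_{k=1}^K(2k-1)^{-1}} .$$
*The right side tends to $2$ as $K\to\infty$. The bound also holds if $\rho_B$ and $\mathcal J_{B,k}$ are defined over strict policies only.*

*Proof:* We first construct a stream whose information curve is close to $\sqrt u$. Put $c_j:=2\sqrt j-\sqrt{j-1}-\sqrt{j+1}$ for $j<K$, and $c_K:=\sqrt K-\sqrt{K-1}$. These numbers are positive. Take $K$ independent iid Bernoulli sequences, the $j$th having divergence $c_j$ from its signal law to its noise law. Let the state of the stream consist of the last $j$ terms of the $j$th sequence, for all $j$.

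This is a Markov chain of the admitted kind. A sample taken after a gap $d$ reveals $d\wedge j$ new terms of sequence $j$. Its conditional divergence is therefore $\sum_jc_j(d\wedge j)=\sqrt{d\wedge K}$.

The gaps of a block rule sum to at most $w$, so $\mathrm E_B[Z]\le\mathrm E_B\sqrt{Nw}$ and $R_i(u)\le\sqrt u$. Sampling every $k$th instant gives $R_i(1/k)=1/\sqrt k$ for $k\le K$. Thus $L_k\le a\sqrt k$. A strict policy attains this value to first order: it cycles through $k$ streams, applies a sequential probability ratio test to each, and tests the other streams afterwards.

Now take a feasible vector, label the streams so that $t_1\le\dots\le t_K$, and put $t_0:=0$. Let $W(s):=k^{-1/2}$ on $(t_{k-1},t_k]$, and $W:=0$ after $t_K$. Then $W(s)=\sum_k\omega_k1\{s\le t_k\}$, with positive weights $\omega_k$ that depend only on $K$.

Put $U:=\sum_iu_i$. By (3), $\int W\ge\int WU$. Since $\sum_{j\ge k}(j+1)^{-2}\le1/k$, the Cauchy–Schwarz inequality gives
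$$\sum_k\omega_kt_k=\int W\ge\int W\,\frac{1+U}2\ge\int W\sqrt U\ge\sum_k\frac1{k+1}\int_0^{t_k}\sqrt{u_k}\ge a\sum_k\frac1{k+1}.$$
This linear inequality extends to $\mathcal R_B$. On the other hand,
$$\sum_k\omega_kL_k\le a\sum_k\frac{\sqrt k-\sqrt{k-1}}{\sqrt k}\le a\sum_k\frac1{2k-1}.$$
Corollary IV.1 now gives the bound. It applies to strict policies too, because they satisfy (2) and attain the values $a\sqrt k$. ∎

### B. Sampling several streams at a time

Let the streams be iid and $m\in[K]$, and put $n:=|B|$. Label the signals $1,\dots,n$ so that $I_1\ge\dots\ge I_n$. Set $p_i:=a/I_i$ for $i\le n$, $p_i:=b/J_i$ for $i>n$, and $p(A):=\sum_{i\in A}p_i$. Let $A^\top$ consist of the $m$ largest elements of $A$, with $A^\top:=A$ if $|A|\le m$.

**Theorem V.3.** *The region $\mathcal R_B$ consists of the vectors that dominate some $t$ with $t_1\le\dots\le t_n\le t_{n+1}=\dots=t_K$ and*
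$$\sum_{k\in A^\top}t_k\ge p(A)\quad\text{for all }A\subseteq[K].\tag{6}$$
*Moreover, $L_k=p_k\vee\frac{p([k])}m$ for $k\le n$, $L_k=\max_ip_i\vee\frac{p([K])}m$ for $k>n$, and*
$$\rho_B^*=\max_{A\ne\emptyset}\ \frac{p(A)}{\sum_{k\in A^\top}L_k}.\tag{7}$$

*Proof:* Stream $i$ is settled once $\int u_i=p_i$, and we may assume that it is not sampled afterwards.

We first show that the signals may be settled in the order of their labels. Suppose $i<j\le n$ are settled at times $d_i>d_j$, and let $x:=\int_0^{d_j}u_i$. Since $x\le p_i\le p_j$, there is $\gamma\in[0,1]$ with $(1-\gamma)x+\gamma p_j=p_i$. On $[0,d_j]$ replace $(u_i,u_j)$ by $((1-\gamma)u_i+\gamma u_j,\ \gamma u_i+(1-\gamma)u_j)$. After $d_j$, exchange $u_i$ and $u_j$. The budget spent is unchanged, $i$ is settled by $d_j$, and $j$ by $d_i$. Finitely many such exchanges sort the signals.

For the necessity of (6), note that $t_k\ge p_k$, which covers $|A|\le m$. Otherwise let $s:=\min_{k\in A^\top}t_k$. At most $ms$ is spent by time $s$. After that, only the streams $k\in A^\top$ among those in $A$ can be unsettled, and each receives at most $t_k-s$. Adding these amounts gives (6).

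For sufficiency, put $\delta_k:=t_k-t_{k-1}$, with $t_0:=0$. Build a network with an arc of capacity $p_i$ from the source to stream $i$, an arc of capacity $\delta_k$ from stream $i$ to each interval $k\le i$, and an arc of capacity $m\delta_k$ from interval $k$ to the sink. The cheapest cut that leaves exactly the streams of $A$ on the source side has capacity
$$p([K]\setminus A)+\sum_k\delta_k\min\{m,|A\cap[k,K]|\}=p([K]\setminus A)+\sum_{k\in A^\top}t_k\ \ge\ p([K]).$$
So some flow saturates all source arcs. It defines a schedule with $\sum_iu_i\le m$ at all times.

The stated values of $L_k$ are lower bounds by (6), and are attained by the constant frequencies $p_i/L_k$ on the streams involved. Finally, (7) follows from (6). ∎

Thus simultaneous optimality is possible exactly when the right side of (7) tends to $1$.

**Theorem V.4.** *The largest value of $\rho_B^*$ over all iid models with $K$ streams and budget $m\in[K]$ is*
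$$\rho(m,K):=\Big\{1-\frac rm\Big(1-\frac1m\Big)^r\Big\}^{-1},\qquad r:=\min\{m,K-m\}.$$

*Proof:* Sets with $|A|\le m$ contribute at most $1$ to (7). Let $A=\{i_1<\dots<i_{h+m}\}$ with $1\le h\le K-m$. Write $o_l:=L_{i_l}$ and $m_l:=l\wedge m$. The first $l$ terms of $p(A)$ are each at most $o_l$, and their sum is at most $mo_l$. Hence
$$p(A)\le m_lo_l+\sum_{l'>l}o_{l'},\qquad h<l\le h+m .$$
Put $q_h:=1$ and $q_l:=q_{l-1}(1-1/m_l)$. Multiply the $l$th inequality by $q_{l-1}-q_l=q_{l-1}/m_l$ and add. The coefficient of $o_l$ is $q_{l-1}+(1-q_{l-1})=1$, so
$$(1-q_{h+m})\,p(A)\le\sum_{k\in A^\top}L_k .$$
A telescoping product gives $q_{h+m}=\phi(h\wedge m)$, where $\phi(j):=\frac jm(1-\frac1m)^j$. Since $\phi$ is non-decreasing on $\{0,\dots,m\}$, we have $q_{h+m}\le\phi(r)$. This proves the upper bound.

Equality is trivial for $m\in\{1,K\}$. Otherwise put $v:=m/(m-1)$ and $B=[K]$. Let $K-r$ streams have $1/I_i=m/(K-r)$, and let the others have $1/I_i=v,v^2,\dots,v^r$. Then $p([K])=amv^r$, and the $m$ largest $L_k$ sum to $a(mv^r-r)$. Taking $A=[K]$ in (7) gives $\rho(m,K)$. ∎

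The value $\rho(m,K)$ equals $1$ only for $m=1$ and $m=K$, which are the settings of [1] and [12]. It is always less than $e/(e-1)$. The next result provides a formulation of the kind requested in [1], in which simultaneous optimality holds for every $m$.

**Corollary V.2.** *Put $\tau_j:=0$ for $j\le0$. One policy satisfies, for every $B$ and every $k\le|B|$,*
$$\mathrm E_B[\tau_{k-m+1}+\dots+\tau_k]\sim\inf_{\Delta(\alpha,\beta)}\mathrm E_B[\tau_{k-m+1}+\dots+\tau_k]\sim\sum_{i=1}^k\frac{|\log\alpha|}{I_i}.$$
*It therefore also minimizes every $\mathrm E_B[\tau_1+\dots+\tau_k]$, $k\le|B|$, to first order.*

*Proof:* The lower bound follows from Theorem III.1 and (6) with $A=[k]$. For the upper bound, start the first $m$ signals at time $0$, start signal $k$ when signal $k-m$ is settled, and treat the noises last. Then $t_k=p_k+p_{k-m}+\cdots$, which gives equality in (6) for every $A=[k]$ with $k\le n$. Apply Theorem IV.1. ∎

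### C. Prior information on the number of signals

**Theorem V.5.** *Let the streams be iid, $m=1$, and $\mathcal B=\{B:n_-\le|B|\le n_+\}$. Then $\rho_B^*=1$ unless $|B|=n_-\ge1$. In all cases $\rho_B^*\le e/(e-1)$, and no smaller constant holds for all such models.*

*Proof:* See Appendix B for sharpness and Appendix C for the upper bounds. ∎

The conflict has a different source here. When the number of signals is the smallest allowed, evidence about the noises counts toward every signal. It is a good investment for late declarations and a poor one for early declarations.

## VI. Examples

Take three iid signals with $1/I_i=1,1,2$, and $m=2$. In units of $|\log\alpha|$, the separate optima are $(1,1,2)$, but (6) requires $t_2+t_3\ge4$. The policy of Corollary V.2 achieves $(1,1,3)$. Any policy that minimizes the termination time doubles the time of the second declaration. The best compromise is $(4/3,4/3,8/3)$.

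The same conflict arises with one sample per instant and very short memory. Let each stream display the last two terms of an iid Bernoulli sequence with divergence $I$. Its information curve is $I\min\{2u,1\}$, so the scheduling problem is that of iid streams with $m=2$.

Some values of $\rho(m,K)$ follow.

| | $K=m+1$ | $K=m+2$ | $K\ge m+3$ |
|---|---|---|---|
| $m=2$ | $4/3$ | $4/3$ | $4/3$ |
| $m=3$ | $9/7$ | $27/19$ | $27/19$ |
| $m=4$ | $16/13$ | $32/23$ | $256/175$ |

## VII. Conclusion and future directions

Simultaneous optimality of the declaration times can fail under memory, under parallel sampling and under prior information. We have characterized the first-order achievable times in all these cases. Taken separately, the three features have the sharp worst-case prices $2$ (for ranked signals), $\rho(m,K)$ and $e/(e-1)$.

Several questions remain. When the information curves of the signals cross, we prove the factor $2$ only relative to a priority list. For Markov streams our upper bounds use the freedom to save samples in (2), although the lower bound of Theorem V.2 does not. We have not found the worst price when prior information is combined with memory or parallel sampling. Composite hypotheses and dependence across streams are not treated.

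## Appendix A: Likelihood ratios

Sampling decisions depend only on what has been observed. Hence a sample $y$ from stream $i$, taken $d$ instants after the previous sample $x$, adds $\log\{g_i^d(y|x)/f_i^d(y|x)\}$ to $\lambda_i$. The first sample adds $\log\{g_i(y)/f_i(y)\}$. Put $\ell_i:=\lambda_i$ for $i\in B$ and $\ell_i:=-\lambda_i$ otherwise. The LLR of $\mathrm P_B$ against $\mathrm P_C$ is then
$$\Lambda_B-\Lambda_C=\sum_{j\in B\triangle C}\ell_j .$$

*Proof of Lemma III.1:* The conditional mean of each term of $Z$ is a divergence in $[0,\bar I]$. It equals $I_i$ or $J_i$ for an iid stream, which proves the last claim. In general $0\le R_{i,w}(u)\le\bar Iu$. The function $R_{i,w}$ is non-decreasing, and it is concave because rules can be mixed. So it is $\bar I$-Lipschitz.

For $w'\ge w$, repeat a rule of length $w$ in $\lfloor w'/w\rfloor$ consecutive blocks, and also sample the last instant of each block. This adds at most $1/w$ to the frequency and does not reduce the mean LLR. Hence
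$$R_{i,w'}(u)+\bar I/w\ge(1-w/w')R_{i,w}(u).$$
Letting $w'\to\infty$ and then $w\to\infty$ proves convergence, which is uniform by the Lipschitz bound.

Finally, sampling every $d$th instant gives $R_i(1/d)>0$ for large $d$, because the $d$-step divergences tend to $I_i$ or $J_i$. Concavity and monotonicity give $R_i>0$ on $(0,1]$. ∎

**Lemma A.1.** *Let $N_i(s,t)$ be the number of samples from stream $i$ in $(s,t]$. For every $\eta>0$ there is a constant $W$ such that, under any sampling rule, with $\mathrm P_B$-probability at least $1-\eta$,*
$$\ell_i(t)-\ell_i(s)\le(t-s)R_i\Big(\frac{N_i(s,t)}{t-s}\Big)+\eta t+W$$
*for all $i$ and all integers $0\le s<t$.*

*Proof:* Fix a stream and drop its index. Put $R^*(\gamma):=\max_u\{R(u)-\gamma u\}\ge0$. Then $R(u)=\min_{0\le\gamma\le\bar I}\{R^*(\gamma)+\gamma u\}$, and restricting $\gamma$ to a fine finite grid changes this minimum by at most $\eta/2$. It therefore suffices to show the following for fixed $\gamma$ and any $\zeta>0$: with probability at least $1-\zeta$, for all $s<t$,
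$$\ell(t)-\ell(s)-\gamma N(s,t)\le(t-s)R^*(\gamma)+7\zeta t+W.\tag{8}$$

Choose $w$ with $R_w\le R+\zeta$ and $2c\le\zeta w$. Let $\Phi(x)$ be the largest value of $\mathrm E_B[Z-\gamma N\mid X(0)=x]$ over block rules. Backward induction gives a measurable optimal rule, so $\mathrm E_B\Phi(X(0))\le w(R^*(\gamma)+\zeta)$.

Let $\xi_h$ be the value of $Z-\gamma N$ for the samples in $(hw,(h+1)w]$, with $Z$ computed conditionally on $X(hw)$. Put
$$Y_h:=\sum_{hw<n\le(h+1)w}\Big(\Big|\log\frac{g(X(n))}{f(X(n))}\Big|+c+\bar I\Big).$$
This variable is integrable. By (1), $|\xi_h|\le Y_h$. Also by (1), the left side of (8) gains at most $\xi_h+2c$ over the whole block, and at most $Y_h$ over any part of it.

Let $\mathcal H_h$ be generated by this stream up to time $hw$, the entire other streams, and the randomization. Given $\mathcal H_h$, the sampling in the block follows a block rule. The Markov property gives $\mathrm E_B[\xi_h|\mathcal H_h]\le\Phi(X(hw))$.

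Choose $y$ so that $Y_h':=Y_h1\{Y_h>y\}$ has mean at most $\zeta w/2$. Let $\Delta_h$ be $\xi_h1\{Y_h\le y\}$ minus its conditional mean given $\mathcal H_h$. Then
$$\xi_h\le\Delta_h+\Psi_h,\qquad\Psi_h:=\Phi(X(hw))+Y_h'+\mathrm E_B[Y_h'\mid X(hw)].$$
The $\Delta_h$ are martingale differences bounded by $2y$. The sequences $\Psi_h$ and $Y_h$ are stationary and ergodic, do not depend on the sampling rule, and satisfy $\mathrm E_B\Psi_h\le w(R^*(\gamma)+2\zeta)$.

By the Azuma–Hoeffding inequality and the ergodic theorem, there is a constant $W_0$, the same for all sampling rules, such that with probability at least $1-\zeta$,
$$\Big|\sum_{h<H}\Delta_h\Big|+\Big|\sum_{h<H}(\Psi_h-\mathrm E_B\Psi_h)\Big|+Y_H\le\zeta wH+W_0\quad\text{for all }H\ge0 .$$
Summing over the whole blocks in $(s,t]$ and at most two partial blocks gives (8) with $W=4W_0$. ∎

## Appendix B: Proof of the lower bounds

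Here and in Appendix C, $r_0>0$ is the least value of $R_i(u_0)$ over all streams and both laws.

*Proof of Theorem III.1:* Fix a small $\eta>0$. Let $C\in\mathcal B$ and $i\in B\triangle C$. The event that the decision on stream $i$ agrees with $B$ is determined at time $\sigma_i$, and its $\mathrm P_C$-probability is at most $e^{-a_i}$. By a change of measure, the $\mathrm P_B$-probability that it occurs together with $\sum_{j\in B\triangle C}\ell_j(\sigma_i)\le(1-\eta)a_i$ is at most $e^{-\eta a_i}$.

So, for small $\alpha,\beta$, the following hold with probability at least $1-2\eta$: all decisions are correct, the bound of Lemma A.1 holds, and
$$\sum_{j\in B\triangle C}\ell_j(\sigma_i)\ge(1-\eta)a_i\quad\text{for all }C\in\mathcal B,\ i\in B\triangle C .$$

Fix such an outcome. Let $s_1<s_2<\cdots$ be the distinct decision times, and $s_0:=0$. On $(s_{l-1},s_l]$ let $u_j$ be the observed sampling frequency of stream $j$. By (2), this is a schedule. Lemma A.1 gives $z_j(s_l)\ge\ell_j(s_l)-K(\eta s_l+W)$. Hence, for small $\alpha,\beta$,
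$$\sum_{j\in B\triangle C}z_j(\sigma_i)\ge(1-2\eta)a_i-K^2\eta\sigma_i .$$

After each interval $(s_{l-1},s_l]$ insert a period of length $K^2\eta(s_l-s_{l-1})/r_0$ in which all streams have frequency $u_0$. This respects (3) and makes up the last term. Then stretch time by the factor $1/(1-2\eta)$. Since $\sigma_i=T_{\rm stop}$ for every noise, the resulting schedule shows that
$$\frac{1+K^2\eta/r_0}{1-2\eta}\,(\sigma_1,\dots,\sigma_K)\in\mathcal T_B .$$
Taking $\eta$ small completes the proof. ∎

*Proof of sharpness in Theorem V.5:* Let $n_-=n_+=n=K-1$. Let the signals have $I_i=1$ and the noise have $J=1/H$, for an integer $2\le H\le n$. By (4), a signal is settled when its evidence plus that of the noise reaches $a$. Thus $L_k\le a(k\wedge H)$ for $k\le n$.

In any schedule, let the $k$th signal be settled at time $t_k$. Let $ay_k$ be the evidence of the noise at that time, truncated at $a$. Then
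$$t_k/a\ge Hy_k+\sum_{j\le k}(1-y_j).$$
Put $W_k:=(1-1/H)^{k-1}$, $\omega_k:=W_k/H$ for $k<n$, and $\omega_n:=W_n$. Then $\sum_{j\ge k}\omega_j=W_k$, so
$$\sum_k\omega_kt_k\ge a\sum_k\{H\omega_ky_k+W_k(1-y_k)\}\ge a\sum_{k\le n}W_k,\qquad\sum_k\omega_kL_k\le a\sum_{k\le H}W_k .$$
Therefore
$$\rho_B^*\ge\frac{1-(1-1/H)^n}{1-(1-1/H)^H}.$$
Let $n\to\infty$ and then $H\to\infty$. ∎

## Appendix C: Proof of the upper bounds

*Proof of Theorem IV.1:* We regard the sampling as continuing forever. Choose $\eta$ so small that $(3\bar I+2)\eta\le\theta r_0/2$ and $1/(1-\theta)<1+\epsilon$. Choose $w$ so large that $R_{i,w}\ge R_i-\eta$ under both laws and, for some $q<1$,
$$\int\sqrt{g_i^w(y|x)f_i^w(y|x)}\,dy\le q\quad\text{for all }i,x,$$
where the integral is with respect to the dominating measure. This is possible because $f_i\ne g_i$ and the transition densities converge.

*Error control.* Under $\mathrm P_C$, a false alarm requires $\Lambda_{C'}-\Lambda_C$ to reach $a+\log|\mathcal B|$ for some $C'\in\mathcal B$. By Ville's inequality and the union bound, this has probability at most $\alpha$. A missed signal must have been cleared, and the same argument gives the bound $\beta$.

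*Tails.* For $C\ne B$, $\mathrm E_B\exp\{(\Lambda_C(n)-\Lambda_B(n))/2\}$ is the Bhattacharyya coefficient of the data up to time $n$. By data processing, it is at most that of the routine samples alone. Hence
$$\mathrm P_B\big(\Lambda_B(n)-\Lambda_C(n)<x\big)\le e^{x/2}q^{\,n/w-2}.\tag{9}$$
In particular, $T_{\rm stop}$ is almost surely finite.

Write $t_i:=t_i^B$. By (4), the threshold of any stream that must be settled by time $t_i$ is at most $K\bar It_i$. It follows that $n_0=o(t_i)$. It also follows from (9) that $\sigma_i/t_i$ has exponential tails, uniformly over the targets and over small $\alpha,\beta$. So it suffices to show that, with probability tending to one,
$$\sigma_i\le n_i:=w\Big\lceil\frac{t_i}{(1-\theta)w}\Big\rceil\quad\text{for all }i .$$

*Following the schedule.* By (9), $\hat B=B$ with probability tending to one. We may therefore analyze Phase II with $B$ in place of $\hat B$, at first without skipping any sample.

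Apply any one of the finitely many block rules, together with the routine samples, to all successive blocks. The resulting sample counts and LLR increments form a stationary ergodic sequence. Each stream changes its rule at most $K$ times. By the ergodic theorem, with probability tending to one, the counts and LLRs of Phase II up to time $n$ differ from their means by $o(n)$. This holds uniformly over $n\ge n_0$ and over the targets.

The mean number of non-routine samples up to time $n$ is at most $(1-2\eta)mn+O(1)$. So on this event no sample is skipped.

By concavity and the Lipschitz bound, the rule for $u_j'(t)$ yields a mean LLR per instant of at least
$$R_j(u_j'(t))-2\eta\ge(1-\theta)R_j(u_j^B(t))+\theta r_0/2 .$$
Phase I contributes $O(n_0)$ in probability. Hence, with probability tending to one, for all $i$ and $j$,
$$\ell_j(n_i)\ge z_j(t_i)+\theta r_0t_i/2-o(t_i)\ge z_j(t_i)+\log|\mathcal B| .$$
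By (4), each signal that the schedule settles by $t_i$ has been declared by $n_i$, unless the policy has already stopped. Likewise, each such noise has been cleared. Thus $\sigma_i\le n_i$. ∎

*Proof of the upper bounds in Theorem V.5:* Put $n:=|B|$. If $n=0$, all the criteria coincide and $\rho_B^*=1$. Otherwise label the signals as in Section V-B, and put
$$s_k:=\sum_{i\le k}1/I_i,\qquad H:=\sum_{j\notin B}1/J_j .$$
Collecting evidence $z$ takes time $\sum_{i\in B}z_i/I_i+\sum_{j\notin B}z_j/J_j$. By (4), signal $i$ and noise $j$ are settled when, respectively,
$$z_i+1\{n=n_-\}\min_{j'\notin B}z_{j'}\ge a,\qquad z_j+1\{n=n_+\}\min_{i'\in B}z_{i'}\ge b .$$

Suppose $n>n_-$. Every evidence vector that settles all streams has $z_i\ge a$ on $B$. So we may settle the signals in order and then complete the cheapest such vector. This gives $\rho_B^*=1$.

Now let $n=n_-$. If the least evidence among the noises is $y$, settling $k$ signals takes time at least $Hy+(a-y)^+s_k$. Hence
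$$L_k\ge a(s_k\wedge H)\quad\text{for }k\le n .$$
If $n<n_+$, termination requires $y\ge b$, so $L_K\ge Hb+(a-b)^+(s_n\wedge H)$. If $n=n_+$, it requires $y+\min_{i\in B}z_i\ge a\vee b$, so $L_K\ge(a\vee b)(s_n\wedge H)$.

When $n=n_+$ and $s_n\le H$, sampling only the signals attains all these bounds. In the remaining cases put $\bar y:=a$ if $s_n>H$, and $\bar y:=a\wedge b$ otherwise. The bounds on $L_K$ then read
$$L_K\ge H(b\vee\bar y)+(a-\bar y)s_n .$$

Let $\kappa:=e/(e-1)$ and $y(s):=\bar y\,(e^{(s/H)\wedge1}-1)/(e-1)$. Differentiation verifies that
$$Hy(s)+\int_0^s(\bar y-y)=\kappa\bar y\,(s\wedge H).$$
In stage $k\le n$, raise the evidence of every noise to $y(s_k)$, and that of signal $k$ to $a-y(s_k)$. Since $y$ is non-decreasing, this stage ends by time
$$Hy(s_k)+\int_0^{s_k}(a-y)=(a-\bar y)s_k+\kappa\bar y\,(s_k\wedge H)\le\kappa L_k .$$
Here we used that $\bar y<a$ implies $s_k\le H$. Finally, raise every noise to $b\vee\bar y$. All streams are then settled, by time
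$$H(b\vee\bar y)+(a-\bar y)s_n+(\kappa-1)\bar yH\le\kappa L_K .$$
Since $L_k=L_K$ for $k>n$, this proves $\rho_B^*\le\kappa$. ∎

## Appendix D: Supporting lemma

**Lemma D.1.** *Let $0<O_1<\dots<O_r$, and let $\pi$ be bounded, positive and non-increasing on $(0,2O_r]$. There are $\mu_1,\dots,\mu_r\ge0$ and, for each $k$, disjoint and possibly empty intervals $E_{kk},\dots,E_{kr}\subseteq(0,2O_k]$, such that*
$$\int_{E_{kj}}\pi\le\mu_j,\qquad\sum_{j\ge k}\frac{|E_{kj}|}{O_j}=1,\qquad\sum_j\mu_j\le\int_0^{2O_r}\pi .$$

*Proof:* Put $P(s):=\int_0^{2(s\wedge O_r)}\pi$. On $[0,O_r]$ this function is continuous, concave and strictly increasing. For $0<s\le O_r$ and $y\ge0$ let
$$x(s,y):=\max\{x\in[0,s]:P(s)-P(s-x)\le y\}.$$
As a function of $y$, it is continuous and non-decreasing, vanishes at $0$, and equals $s$ for large $y$. By concavity of $P$, it is also non-decreasing in $s$.

Put $\delta_j:=1/O_j-1/O_{j+1}$, with $O_{r+1}:=\infty$, and define
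$$F_k(s):=\sum_{j\ge k}\delta_j\,x(s,\mu_k+\dots+\mu_j).$$

*Construction.* We choose $\mu_r,\mu_{r-1},\dots,\mu_1$ in turn so that $F_k(O_k)=1/2$. Suppose this has been done for the indices above $k$. At $\mu_k=0$, the value $F_k(O_k)$ is $0$ if $k=r$, and otherwise equals $F_{k+1}(O_k)\le F_{k+1}(O_{k+1})=1/2$. For large $\mu_k$ it equals $O_k\sum_{j\ge k}\delta_j=1$. By continuity, a suitable $\mu_k$ exists.

For fixed $k$, put $x_{k-1}:=0$ and $x_j:=x(O_k,\mu_k+\dots+\mu_j)$ for $j\ge k$. Define
$$E_{kj}:=\big(2(O_k-x_j),\,2(O_k-x_{j-1})\big].$$
The integral of $\pi$ over $E_{kk}\cup\dots\cup E_{kj}$ is $\min\{P(O_k),\mu_k+\dots+\mu_j\}$, which gives the first claim. Summation by parts gives $\sum_j|E_{kj}|/O_j=2F_k(O_k)=1$, which is the second.

*Total mass.* Let $M(s):=\sum_{j:O_j\le s}\mu_j$. Write $\bar M:=M(O_r)$ and $\bar P:=P(O_r)$. We must show that $\bar M\le\bar P$.

Let $\nu$ be the measure $dt\,dT/T^2$ on $\{0<t<T\}$. It satisfies $\nu\{t<s\le T\}=1$ for every $s>0$. For $0<v<\bar P+\bar M$ define
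$$Q_v:=\{(t,T):\ P(t)+M(t)<v\le P(t)+M(T)\}.$$
By Fubini's theorem,
$$\int_0^{\bar P+\bar M}\nu(Q_v)\,dv=\int\big(M(T)-M(t)\big)\,d\nu=\sum_j\mu_j\,\nu\{t<O_j\le T\}=\bar M.\tag{10}$$

We claim that $\nu(Q_v)\le1/2$ for every $v$. Let $s\in(0,O_r]$ be the least point with $P(s)+M(s)\ge v$. Let $k$ satisfy $O_{k-1}<s\le O_k$, where $O_0:=0$. By minimality of $s$,
$$v\ge P(s)+M(O_{k-1}).$$
If $(t,T)\in Q_v$, then $t<s$, and therefore
$$0<P(s)-P(t)\le M(T)-M(O_{k-1}).$$
This forces $T\in[O_j,O_{j+1})$ for some $j\ge k$, and $s-t\le x(s,\mu_k+\dots+\mu_j)$. Integrating gives
$$\nu(Q_v)\le F_k(s)\le F_k(O_k)=1/2 .$$
Now (10) yields $\bar M\le(\bar P+\bar M)/2$, that is, $\bar M\le\bar P$. ∎
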